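# Neighbor Types in Grids without the Topological Paradox: The Limits of Generalizing the BCC Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** The body-centered cubic (BCC) grid has only two types of neighbors, and any two of its voxels that touch share a full face. Its usual higher-dimensional extension keeps the first property and loses the second. We determine the cost of the second property for point lattices whose voxels are their Voronoi cells, calling such a lattice paradox-free if touching voxels always share a facet. A paradox-free lattice with at most two types of neighbors, or even with at most two step lengths, exists exactly in dimensions 1, 2, 3, 4 and 6. For every sufficiently large dimension $m$, the minimal number of neighbor types of a paradox-free lattice, counted up to its symmetries, is exactly $\lceil m/2\rceil$. The permutohedral lattice attains this value. The proof of the lower bound uses the classification of finite simple groups. It also shows that every finite subgroup of $GL_m(\mathbb Z)$ has at least linearly many orbits on $(\mathbb Z/2\mathbb Z)^m$.

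**Keywords:** digital geometry; non-traditional grids; BCC lattice; chamfer distances; Voronoi cells; finite matrix groups

## 1. Introduction

A chamfer distance on a grid is defined by giving a weight to each type of step between neighbors and taking paths of minimal weight. Grids with few types of neighbors are therefore convenient both for analysis and for computation.

Kovács, Nagy, Stomfai, Turgay and Vizvári [1] gave explicit formulae for the chamfer distances of the generalized BCC grid $\mathbb B^m$, the set of integer vectors whose coordinates have equal parity (see also [2]). They point out two advantages of BCC grids. The first is that two types of steps, and hence two weights, suffice in every dimension. The second is that the three-dimensional grid avoids the topological paradox of the chessboard, because two voxels never meet in less than a face.

For $m\ge4$ the grid $\mathbb B^m$ no longer has the second advantage. One may hope to improve [1] by building the two-weight theory on a better extension of the BCC grid, one that has both. We show that, beyond dimension 4, such a lattice exists only in dimension 6. For large $m$, a lattice without the paradox needs $\lceil m/2\rceil$ types of steps, and this bound is sharp.

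The closest earlier work is the description of face neighbors by classes modulo 2, due to Voronoi and developed by Conway and Sloane [3]. The extremal lattices are classical [4]. We are not aware of an earlier lower bound, growing with the dimension, on the number of types or lengths. Our proof counts orbits on the classes modulo 2. In this respect it is a linear analogue of the theorem of Babai and Pyber [5] that permutation groups with few orbits on subsets involve large alternating groups. Our treatment of primitive groups follows Collins [6] and Green [7].

Section 2 describes the grids, and Section 3 recalls the necessary group theory. Section 4 treats step lengths by elementary methods. In Section 5 the orbit count is replaced by a relaxation, which is used in Section 6 to filter the possible symmetry groups. The remaining cases are settled in Section 7, and Section 8 contains the conclusions.

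## 2. Paradox-Free Grids and Their Neighbors

Let $L\subset\mathbb R^m$ be a lattice of rank $m$ with Voronoi cell $P$. A nonzero vector $v\in L$ is a *neighbor* if $P$ meets $P+v$. The lattice is *paradox-free* if every such intersection is a facet. Two neighbors have the same *type* if an orthogonal symmetry of $L$ maps one to the other. Thus a chamfer distance that respects the symmetries has one free weight for each type.

A *class* is an element of $L/2L$, and the *norm* of $v$ is $|v|^2$. The set $P\cap(P+v)$ is convex and symmetric about $v/2$. Hence $v$ is a neighbor if and only if it is a shortest vector of its class. By Voronoi's criterion [3], the intersection is a facet if and only if $\pm v$ are the only shortest vectors of the class. Therefore:

$$L\text{ is paradox-free}\iff\text{every nonzero class contains exactly one pair }\pm v\text{ of neighbors.}\tag{1}$$

In this case the types correspond to the orbits of the symmetry group on the nonzero classes.

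We need three examples from [4].

* In $\mathbb B^m$ with $m\ge4$, the points $(1,\pm1,0,\dots,0)$ lie in $P$. Thus $(2,\pm2,0,\dots,0)$ are neighbors in the same class, and (1) fails.
* The permutohedral lattice $A_m^*$ is the projection of $\mathbb Z^{m+1}$ along the all-one vector, and $A_3^*$ is the BCC lattice. Its face neighbors are the projections of the $2^{m+1}-2$ nonconstant 0–1 vectors, so (1) holds. The vectors with $k$ or $m+1-k$ ones form one type, of norm $k(m+1-k)/(m+1)$.
* The lattice $E_6^*$ has 27 pairs of minimal vectors, of norm $4/3$, and 36 pairs of norm 2. Each family is one orbit. Vectors $v\ne\pm v'$ in the same class satisfy $|v|^2+|v'|^2\ge16/3$, because $(v\pm v')/2\in L$. So these 63 pairs are the unique shortest pairs of the 63 nonzero classes.

**Table 1.** Three extensions of the BCC grid.

| Grid | Types of face neighbors | Paradox-free |
|---|---|---|
| $\mathbb B^m$, $m\ge4$ | at most 2 | no |
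| $A_m^*$ | $\lceil m/2\rceil$ | yes |
| $E_6^*$ | 2 | yes |

**Lemma 1.** *Let $L$ be any lattice, and let $\Lambda\subset\mathbb R$ be the additive group generated by the norms of its neighbors.*

1. *A nonzero vector of $L$ that is not a neighbor can be written as $x+y$ with $x,y\in L$ and $x\cdot y>0$.*
2. *All norms lie in $\Lambda$. For every homomorphism $\theta:\Lambda\to\mathbb F_2$, the function $q(x)=\theta(|x|^2)$ is a quadratic form on $L/2L$.*
3. *If all neighbors have the same length, then $m\le2$.*

**Proof.** Let $w\neq0$ be a non-neighbor, and let $v$ be a shortest vector in its class. Put $x=(w+v)/2$ and $y=(w-v)/2$. Then $4x\cdot y=|w|^2-|v|^2>0$, which proves No. 1.

Both $x$ and $y$ are shorter than $w$, and $|w|^2=2|x|^2+2|y|^2-|v|^2$. By induction all norms lie in $\Lambda$, and hence so do all doubled inner products. No. 2 follows.

For No. 3, let $\theta$ map the common norm to 1. Then $q$ has no nontrivial zero, which is impossible in three or more variables. $\square$

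## 3. Theoretical Background from Group Theory

### 3.1. Modules and Orbits

Groups are finite, modules are nonzero and rational unless stated otherwise, and logarithms have base 2. The fixed points of $g$ in $X$ are denoted by $X^g$. An irreducible module is *primitive* if it is not induced from a proper subgroup. We write $\Sigma_a$ for the $\mathrm{Sym}(a)$-module of vectors in $\mathbb Q^a$ with sum zero.

Suppose that $G$ acts on a lattice $L$, and put $W=L\otimes\mathbb Q$. Let $r(L)$ be the number of orbits on $L/2L$, including the zero class. If $W'$ is a subspace and $L'=L\cap W'$, then $L'/2L'$ embeds in $L/2L$. Taking $W'=W^g$ and applying Burnside's lemma gives

$$r(L)\ge\frac1{|G|}\sum_{g\in G}2^{\dim W^g}.\tag{2}$$

If $W'$ is a submodule, counting the orbits inside and outside $L'/2L'$ gives

$$r(L)-1\ge(r(L')-1)+(r(L/L')-1).\tag{3}$$

### 3.2. Quoted Results

**(Q1)** A finite subgroup of $GL_d(\mathbb Q)$ has order at most $3^{d^2}$ (Minkowski). It has no element of prime order $p>d+1$.

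**(Q2)** A primitive permutation group of degree $k$ that does not contain $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$ [8].

**(Q3)** Let $F$ be the Fitting subgroup of a group, and let $E$ be the central product of its quasisimple components. Then the centralizer of $FE$ lies in $F$ [9, 31.13]. By a theorem of P. Hall [9, 23.9], a $p$-group whose characteristic abelian subgroups are cyclic is a central product of two groups. The first is extraspecial or trivial. The second is cyclic or, if $p=2$, has a cyclic subgroup of index 2.

**(Q4)** A nonabelian simple group $X$ is generated by two elements, so $|\mathrm{Aut}\,X|\le|X|^2$. If $X$ is not alternating and has a nontrivial complex projective representation of degree $n$, then $\log|X|=O(\log^2n)$. These facts follow from the classification of finite simple groups and the bounds of [10].

**(Q5)** For large $a$, the only nontrivial irreducible complex representation of $\mathrm{Alt}(a)$ or its double cover of degree less than $a^2/5$ is $\Sigma_a\otimes\mathbb C$ [11,12].

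## 4. Grids with Few Step Lengths

Neighbors of the same type have the same length. Thus the lower bounds of this section also apply to types.

**Theorem 1.** *A paradox-free lattice of dimension $m$ whose neighbors have at most two lengths exists if and only if $m\in\{1,2,3,4,6\}$. The same holds with types in place of lengths.*

**Proof.** Existence follows from Table 1. Conversely, let $m\ge5$. By Lemma 1 there are exactly two norms $\alpha<\beta$. Call the corresponding neighbors and classes *short* and *long*. Choose a surjective $\theta$ in Lemma 1. Since $q$ has a nontrivial zero, exactly one of $\theta(\alpha)$ and $\theta(\beta)$ is zero.

Let $x\ne\pm y$ be short, with signs chosen so that $x\cdot y\ge0$. By Lemma 1, every nonzero non-neighbor has norm greater than $2\alpha$. Hence $x-y$ is a neighbor. Moreover $x\cdot y\ne0$, since otherwise $x+y$ would also be a neighbor, contrary to (1). Consequently,

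$$0<|x\cdot y|=\begin{cases}\alpha/2&\text{if the class of }x+y\text{ is short},\\ \alpha-\beta/2&\text{if it is long}.\end{cases}\tag{4}$$

A *triangle* is a triple of short classes with sum zero. By the preceding paragraph, its vectors can be signed so that their sum is zero. If $z$ is a short vector outside the triangle, its three inner products with them also have sum zero. By (4), this is possible only if

$$\text{exactly one of the three has absolute value }\alpha/2,\quad\text{and}\quad2\beta=3\alpha.\tag{5}$$

**Case 1.** $\theta(\alpha)=1$. The short classes are those with $q=1$, so there are at least $2^{m-2}\ge8$ of them. There is no triangle, because $\theta(2\beta)\ne\theta(3\alpha)$. By the classification of quadratic forms over $\mathbb F_2$, the form $q$ is then equivalent to $\xi_1^2$ or $\xi_1\xi_2$. Thus the short classes contain an affine space of dimension 3.

Let $v$ be a neighbor in the sum of two distinct classes of this space. It is long. The space splits into four pairs of classes with this sum. By (1), their vectors can be written as $v/2\pm u_i$, where $0\neq u_i\perp v$ and $1\le i\le4$. For $i\neq j$, the two numbers $\beta/4\pm u_i\cdot u_j$ have the same absolute value by (4). Hence the $u_i$ are orthogonal.

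Put $x_i=v/2+u_i$. After changing the sign of $u_4$ if necessary, the classes of $x_1,\dots,x_4$ have sum zero. Then (1) gives a relation $x_1\pm x_2=\pm x_3\pm x_4$. Taking the inner product with $u_1$ yields $u_1=0$, a contradiction.

**Case 2.** $\theta(\alpha)=0$. The short classes are the nontrivial zeros of $q$. By (4) and (5), $q$ does not vanish on a subspace of dimension 3. Therefore $m\le6$.

Suppose that $m=5$. Then $q$ is either the elliptic form in four of the five variables or the nonsingular form in five variables. In both cases (5) applies, so we may scale to $\alpha=4$ and $\beta=6$. Inner products are now integers, and the polar form of $q$ is $x\cdot y\bmod2$. Let $v$ be a neighbor whose class spans the radical of this polar form.

In the elliptic case, $v$ is short and lies in five triangles. Write their other vectors as $v/2\pm u_i$, with $u_i\perp v$. By (5), $|1\pm u_i\cdot u_j|=1$ for $i\ne j$. Thus $v,u_1,\dots,u_5$ are six orthogonal nonzero vectors in $\mathbb R^5$, which is impossible.

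In the nonsingular case, $v$ is long. There are 15 short classes, each in three triangles. Put $S=\sum xx^T$, summing over one short vector from each of them. Then

$$\operatorname{tr}S=60,\qquad\operatorname{tr}S^2=15(16+6\cdot4+8\cdot1)=720=60^2/5.$$

Hence $S=12I$ and $\sum(v\cdot x)^2=72$. On the other hand, $v\cdot x$ is even, and $|v\pm2x|>|v|$ gives $|v\cdot x|<4$. So the sum is at most $15\cdot4=60$, a contradiction. $\square$

No fixed number of lengths suffices in all dimensions. The proof uses the polynomial method for sets with few distances [13].

**Theorem 2.** *The neighbors of any $m$-dimensional lattice have at least $\log m-O(\log\log m)$ different lengths.*

**Proof.** Let the norms be $\nu_1<\dots<\nu_\ell$. Let $n_i$ be the number of classes that contain a vector of norm at most $\nu_i$, and put $n_0=1$.

Fix $i$. Consider the classes of minimal norm $\nu_i$ that are not sums of two classes of smaller minimal norm, and choose one neighbor in each. Let $x,y$ be two of these, signed so that $x\cdot y\ge0$. We claim that $x-y$ is a neighbor.

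Otherwise $x-y=u+u'$ with $u\cdot u'>0$. Put $s=x-u=y+u'$ and $s'=x-u'=y+u$. Both $|u|^2+|u'|^2$ and $|s|^2+|s'|^2=2\nu_i-2u\cdot u'$ are less than $2\nu_i$. So one of $u,u'$ and one of $s,s'$ have norm less than $\nu_i$. In each of the four cases, their classes add up to the class of $x$ or of $y$. This contradicts the choice of $x$ and $y$.

It follows that the polynomial

$$z\mapsto\prod_{j:\ \nu_j\le2\nu_i}\big((x\cdot z)^2-(\nu_i-\nu_j/2)^2\big)$$

vanishes at every chosen vector except $x$. These polynomials are therefore linearly independent, and their number is at most $D=(m+1)^{2\ell}$. Thus $n_i\le n_{i-1}^2+D$, which implies $n_i+D\le(n_{i-1}+D)^2$. We obtain $2^m=n_\ell\le(1+D)^{2^\ell}$, and the statement follows. $\square$

## 5. A Relaxation of the Orbit Count

The number $r(L)$ depends on the choice of the lattice in $W$. We first bound it by a quantity that depends only on $W$.

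A *weighting* for $W$ is a finite $G$-set $\Omega$ with an invariant function $w:\Omega\to[0,1]$ and a fixed base point of weight 1, such that

$$\sum_{\omega\in\Omega^g}w(\omega)\le2^{\dim W^g}\qquad\text{for all }g\in G.\tag{6}$$

Its *value* is the sum of $w$ over a set of orbit representatives. This equals the average over $G$ of the left-hand side of (6). Let $\Phi(W)$ be the supremum of the values. Then $\Phi(W)$ is at most the right-hand side of (2), so $\Phi(W)\le r(L)$.

**Lemma 2.**

1. *$\Phi(W\oplus W')\ge\Phi(W)\Phi(W')$.*
2. *If $\dim W=d$ and $H$ is the image of $G$ in $GL(W)$, then $\Phi(W)\ge1+(2^d-1)/|H|$.*
3. *Let $W$ be induced from a module $U$ of a subgroup of index $k$, and let $K$ be the permutation group induced on the cosets. Then*
$$\Phi(W)\ge\frac{\Phi(U)^k}{|K|}\qquad\text{and}\qquad\Phi(W)\ge\sum_{j=0}^k\frac{(\Phi(U)-1)^j}{j!}.\tag{7}$$
4. *If $a\ge3$ and $G$ acts on $\Sigma_a$ through $\mathrm{Sym}(a)$, then $\Phi(\Sigma_a\otimes U)\ge\Phi(U)$.*

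**Proof.** For No. 1, take the product of two weightings. For No. 2, take the base point and $2^d-1$ copies of the regular $H$-set, with weight $1/|H|$ at each of their points.

For No. 3, let $\Omega$ be a weighting for $U$. The usual embedding in a wreath product makes $G$ act on $\Omega^k$, and we use product weights. Suppose that $g$ has cycles of lengths $l_c$ on the cosets, with cycle products $h_c$. Its fixed points have total weight

$$\prod_c\sum_{\omega\in\Omega^{h_c}}w(\omega)^{l_c}\le\prod_c2^{\dim U^{h_c}}=2^{\dim W^g}.$$

A point of $\Omega^k$ determines a $k$-tuple of orbits in $\Omega$, and the $K$-orbit of this tuple is invariant under $G$. This gives the first inequality. Counting only the multisets of non-base orbits in the tuple gives the second.

For No. 4, replace each non-base point of $\Omega$ by $a$ copies, permuted through $\mathrm{Sym}(a)$. Suppose that the permutation of $g$ has $f$ fixed points and $c$ cycles, and put $z=2^{\dim U^g}$. It suffices to check that $1+f(z-1)\le z^{c-1}$. For a nontrivial permutation this follows from $f\le c-1$. For the identity it follows from $z^{a-1}-1\ge(2^{a-1}-1)(z-1)$. $\square$

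The next lemma is a rational version of [7, Proposition 4.2], proved by the same method.

**Lemma 3.** *Let $d$ be large, and let $H\le GL(W)$ be primitive, with $\dim W=d$ and $|H|>2^{d/2}$. Then $W\cong\Sigma_a\otimes U$, where $H$ acts on $\Sigma_a$ through $\mathrm{Alt}(a)$ or $\mathrm{Sym}(a)$, and $a\ge(\dim U)^2$.*

**Proof.** By Clifford's theorem, every normal subgroup acts homogeneously. Its complex irreducible constituents are therefore Galois conjugate, and each is faithful. In particular, abelian normal subgroups are cyclic.

Let $F$ and $E$ be as in (Q3). Hall's theorem applies to the Sylow subgroups of $F$. A complex constituent for $F$ is a tensor product of faithful representations of these subgroups. Hence the product of their extraspecial factors has order at most $d^3$. A generator of the product $Z$ of the cyclic subgroups in (Q3) has an eigenvalue of order $|Z|$. So $\varphi(|Z|)\le d$, where $\varphi$ is Euler's function, and $|Z|\le2d^2$. Thus $|F|\le4d^5$ and $\log|\mathrm{Aut}\,F|\le\log^2|F|=O(\log^2d)$.

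Similarly, a constituent for $E$ is a tensor product of nontrivial representations of the components. The product of their degrees is at most $d$, so there are at most $\log d$ components. Let $a$ be the largest degree of an alternating group among their simple quotients, or $a=1$ if there is none. By (Q5), $a=O(d)$. Since $\mathrm{Aut}\,E$ embeds in $\mathrm{Aut}(E/Z(E))$, (Q3) and (Q4) give

$$d/2<\log|H|\le\log\big(|F|\,|\mathrm{Aut}\,F|\,|\mathrm{Aut}\,E|\big)=O(a\log^2d).$$

Thus $d=O(a\log^2d)$, and in particular $d<a^2/5$.

By (Q5), the corresponding component is $\mathrm{Alt}(a)$. It is the only component of this kind, since $(a-1)^2>d$. It is therefore normal, and $W$ restricts to a multiple of $\Sigma_a$. Conjugation defines a map $H\to\mathrm{Sym}(a)$. Now $U=\mathrm{Hom}_{\mathrm{Alt}(a)}(\Sigma_a,W)$ is an $H$-module of dimension $O(\log^2d)$, and $W\cong\Sigma_a\otimes U$. $\square$

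**Lemma 4.** *There is an absolute constant $\varepsilon>0$ such that $\Phi(W)\ge1+\varepsilon$ for every nonzero module $W$.*

**Proof.** In bounded dimension, use (Q1) and Lemma 2(2). Then apply induction on the dimension. Reducible and induced modules are covered by parts 1 and 3 of Lemma 2. By Lemma 3, primitive modules are covered by parts 2 and 4. $\square$

## 6. Filtering the Symmetry Groups

An *array* is a $G$-module

$$V=V_0\oplus\bigoplus_j\big(U_{j1}\oplus\dots\oplus U_{ja_j}\big),\qquad a_j\ge7,$$

together with a normal subgroup $N$ of $G$. The spaces $U_{ji}$ are its *blocks*, and the blocks with the same $j$ form a *row* of length $a_j$. We require that $G$ preserve $V_0$ (which may be zero) and permute the blocks and the rows. We also require that $N$ fix every row and induce at least the alternating group on its blocks.

Let $W\subseteq V$ be a submodule. A prime $p\ge5$ is *admissible* if every $p$-element of $N$ acts trivially on $V_0$, on $V/W$, and on each block that it fixes.

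**Lemma 5.** *For every $a_0$ there is an $m_1$ with the following property. Let $W$ be irreducible, of dimension $m\ge m_1$, with $\Phi(W)\le m^2$. Then $W$ is a submodule of an array $V$ with $V_0=0$, whose rows are permuted transitively and have length $a\ge a_0$. Moreover, $\dim(V/W)\le(\dim V)/a$, and there is an admissible prime $p\le a/2$.*

**Proof.** The module $W$ is induced from a primitive module $W_0$ of a subgroup $G_0$. Take a chain $G_0<\dots<G_h=G$ in which each subgroup is maximal in the next. Let $W_i$ be the module induced to $G_i$, of dimension $d_i$. Let $K_i$ be the primitive group on $G_i/G_{i-1}$, of degree $k_i=d_i/d_{i-1}$.

Fix $k_0\ge10^5$ such that every $k>k_0$ satisfies

$$50k^{\sqrt k}\le(1+\varepsilon)^{k/2}\qquad\text{and}\qquad k/2\ge(1+\log k)^2.$$

Let $s$ be the last index with $k_s>k_0d_{s-1}^2$ and $K_s\supseteq\mathrm{Alt}(k_s)$. If there is none, let $s=0$. Put $\lambda_i=\log\Phi(W_i)$ and $\mu_i=\log(k_0d_i)$. We follow the ratio $\lambda_i/\mu_i^2$ for $i>s$.

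If $k_i>k_0d_{i-1}^2$, then (Q2) and (7) give $\lambda_i\ge k_i\lambda_{i-1}/2$. Also $\mu_i\le(1+\log k_i)\mu_{i-1}$, so the ratio does not decrease.

Otherwise $\mu_i\le3\mu_{i-1}$ and $\lambda_i\ge\lambda_{i-1}$, so the ratio decreases by a factor of at most 9. A decrease can occur only a bounded number of times. Indeed, by (7), $\Phi$ grows by at least $\varepsilon^2/2$ in each step. Once it exceeds a suitable constant, (7) gives $\lambda_i\ge9\lambda_{i-1}$ for $k_i\ge10$. For $k_i<10$ it gives $\lambda_i\ge1.5\lambda_{i-1}$, while $\mu_i\le1.2\mu_{i-1}$.

Hence $\lambda_h/\mu_h^2$ is at least a positive constant times $1/\mu_s^2$. Since $\lambda_h\le2\log m$ and $\mu_h\ge\log m$, we obtain

$$\log m=O\big(\log^2(k_0d_s)\big).\tag{8}$$

If $s>0$, put $V=W$ and $a=k_s$. The rows are the translates of $W_s$, and the blocks are the translates of $U=W_{s-1}$.

If $s=0$, then $\Phi(W_0)\le m^2<2^{d_0/2}$ by (8). Lemmas 2(2) and 3 give $W_0=\Sigma_a\otimes U$. Let $V$ be induced from $\mathbb Q^a\otimes U$. The translates of this space are the rows, each with $a$ blocks.

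In both cases $d=\dim U\le\sqrt a$, and (8) gives $\log m=O(\log^2a)$. In particular, $a$ is large. Let $b\le m$ be the number of rows, and let $N$ be the kernel of the action on the rows. By normality and transitivity, $N$ either induces at least $\mathrm{Alt}(a)$ on every row or fixes every block.

Suppose that it fixes every block. If $s>0$, the group induced on the $ab$ blocks has order at most $b!$. If $s=0$, the image of $G$ on $W$ has order at most $b!\,3^{bd^2}$. By (7) and Lemma 2(2), respectively,

$$\Phi(W)\ge\left(\frac{(1+\varepsilon)^a}{m}\right)^b\qquad\text{or}\qquad\Phi(W)\ge\left(\frac{2^{(a-1)d}}{m\,3^{d^2}}\right)^b.$$

Both bounds exceed $m^2$, a contradiction. Thus $V$ is an array.

Finally, $V/W$ is zero or a direct sum of $b$ modules for $N$, each of dimension $d$. By (Q1), any prime between $a/4$ and $a/2$ is admissible. $\square$

The rows of an array can be made independent by the standard argument for subdirect products of simple groups. The commutator subgroup $N'$ induces exactly the alternating group on each row. Suppose that it has the same kernel on two rows. Since $\mathrm{Aut}(\mathrm{Alt}(a))=\mathrm{Sym}(a)$ for $a\ge7$, each block of the first row has exactly one partner in the second with the same stabilizer in $N'$. Merge all rows with the same kernel by adding partner blocks.

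This operation is compatible with $G$, and it preserves row lengths and admissible primes. The remaining kernels are distinct and have nonabelian simple quotients. Hence $N'$ induces the full direct product of the alternating groups of the new rows. Such an array is called *reduced*.

**Lemma 6.** *Let $L$ be a $G$-invariant lattice that spans a submodule $W$ of a reduced array $V$, and let $p$ be admissible. For each row of length $a\ge2p$ the following hold.*

1. *Its blocks can be identified with one space $U$ so that a subgroup $T\le G$ acts on $U^a$ as the group of even coordinate permutations, and acts trivially on the other summands of $V$.*
2. *Write $x_i\in U$ for the components of $x$ in this row. Then $M=\{x_1-x_2:x\in L\}$ is a lattice of full rank in $U$, invariant under the stabilizer of a block. For $u\in M$, every vector with two components $u,-u$ in this row and zeros elsewhere lies in $L$.*

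*Let $\tau$ be the number of orbits of a block stabilizer on the nonzero classes of $M/2M$. Put $n=\lfloor(a-1)/4\rfloor$ and $\sigma=\binom{n+\tau}{\tau}-1$. Then*

$$r(L)\ge\prod\binom{b+\sigma}{b},\tag{9}$$

*where the product runs over the $G$-orbits of rows of length at least $2p$, and $b$ is the size of the orbit.*

**Proof.** Every $p$-cycle on the row is induced by a $p$-element of $N'$ that fixes all other blocks. By admissibility, this element acts trivially outside its $p$ blocks and has order $p$ on $V$.

Choose such an element $g_p$ for the cycle $(1,\dots,p)$. For $i>p$, choose such an element $h_i$ for a cycle that avoids $1,\dots,p-1$ and maps $p$ to $i$. Then $g_i=h_ig_ph_i^{-1}$ agrees with $g_p$ on the first $p-2$ blocks. Identify the first $p-1$ blocks through $g_p$, and identify block $i\ge p$ with block $p-1$ through $g_i$. Since $g_i^p$ acts trivially, $g_i$ becomes the coordinate permutation $(1,\dots,p-1,i)$. These cycles generate $\mathrm{Alt}(a)$, which proves No. 1.

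The group $T$ acts trivially on $V/W$, so $M$ has full rank. For $x\in L$ and $u=x_1-x_2$, the vector

$$\big(1-(1\,5\,6)\big)\big(1-(1\,2)(3\,4)\big)x$$

has components $u,-u$ in blocks 1 and 5 and is zero elsewhere. The group $T$ moves this pair to any two blocks. It follows that, in every block, $M$ is the set of components of those lattice vectors that vanish on some block of the row. This description does not depend on $T$, so $G$ permutes the lattices $M$ attached to the blocks. This proves No. 2.

Call $x\in L$ *sparse* if, in each row of length $a\ge2p$, it has fewer than $a/2$ nonzero components. Suppose that $x,x'$ are sparse and $x\equiv x'\pmod{2L}$. Then $(x-x')/2$ is a lattice vector that vanishes on a block of every such row. Hence, in these rows,

$$x_i\equiv x_i'\pmod{2M}\qquad\text{for every }i.\tag{10}$$

Color each block by the $G$-orbit of the pair consisting of the block and $x_i+2M$. By (10), if an element of $G$ maps the class of one sparse vector to the class of another, it also maps the first coloring to the second.

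In each row we may independently place at most $n$ disjoint pairs $u,-u$, using any of the $\tau$ nonzero colors. This gives $\sigma+1$ multisets of colors in a row. In an orbit of $b$ rows it gives $\binom{b+\sigma}{b}$ multisets of such multisets, and (9) follows. $\square$

Call a module *special* if it is a submodule of codimension at most 2 in an array with $V_0=0$, a single row, and blocks of dimension at most 2.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that, for every finite group acting on a lattice $L$ of rank $m$,*

$$r(L)-1\ge cm.$$

*If $L\otimes\mathbb Q$ is irreducible and not special, then $r(L)\ge c'm^2$.*

**Proof.** We use the elementary inequalities

$$\binom{x+y}{x}\ge1+xy\quad(x,y\ge1),\qquad\binom{x+y}{x}\ge\frac{(xy)^2}{24}\quad(x,y\ge2).\tag{11}$$

Take $a_0=1000$ in Lemma 5, and put $c=\min(1/m_1,1/10)$. We prove the first statement by induction on $m$. It is clear for $m\le m_1$. By (3), we may assume that $W=L\otimes\mathbb Q$ is irreducible. We may also assume that $\Phi(W)\le m^2$.

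Apply Lemma 5 and reduce the array. It has $b$ rows of length $a$, with blocks of dimension $d<m$, and $m\le abd$. In Lemma 6 we have $n\ge a/5$, and $\tau\ge cd$ by induction.

If $\tau\ge2$, then (11) gives $\sigma\ge a\tau\ge cad$. If $\tau=1$, all neighbors of $M$ have the same length with respect to an invariant inner product. Then $d\le2$ by Lemma 1, and again $\sigma=n\ge cad$. Now (9) gives $r(L)-1\ge b\sigma\ge cm$.

For the second statement, we may again assume that $m\ge m_1$ and $\Phi(W)\le m^2$. If $b\ge2$, then $r(L)\ge(b\sigma)^2/24\ge(cm)^2/24$. If $b=1$ and $\tau\ge2$, then $r(L)\ge(n\tau)^2/24\ge(cm/5)^2/24$. If $b=\tau=1$, then $W$ is special. $\square$

## 7. The Minimal Number of Neighbor Types

**Theorem 4.** *There is an $m_0$ such that every paradox-free lattice of dimension $m\ge m_0$ has at least $\lceil m/2\rceil$ types of neighbors. The lattice $A_m^*$ attains this bound.*

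**Proof.** Let $G$ be the symmetry group of $L$, and put $W=L\otimes\mathbb Q$. We must show that $r(L)\ge m/2+1$, so we may assume that $r(L)\le m$.

By Lemmas 2 and 4, $W$ is a sum of $O(\log m)$ irreducible modules. By (3) and Theorem 3, each of them is special or has dimension $O(\sqrt m)$. Choose a prime $p$ between $m^{2/3}$ and $2m^{2/3}$. Let $V_0$ be the sum of the summands of dimension less than $p-1$. Each other summand is special, and we replace it by its row. This gives an array $V\supseteq W$ with $N=G$, in which $p$ is admissible. Reduce this array.

The space $V_0$ and the rows of length less than $2p$ have total dimension $O(p\log m)=o(m)$. Hence some row has length at least $2p$. By (9), two such rows, or one with $\tau\ge2$, would give $r(L)\ge(p-1)^2/8>m$. Thus there is exactly one such row, and it has $\tau=1$. As before, its blocks have dimension $d\le2$. We obtain a decomposition into $G$-modules

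$$V=V'\oplus U^a,\qquad d=\dim U\le2,\qquad m=(d+o(1))a.\tag{12}$$

Let $T$ and $M$ be as in Lemma 6, and let $H$ be the group induced on $M$ by a block stabilizer. Each $g\in G$ acts on $U^a$ as a coordinate permutation $\pi(g)$ followed by maps $g_1,\dots,g_a\in H$, its *components*. Let $K$ be the kernel of $\pi$. The commutator of $k\in K$ with a 3-cycle of $T$ acts trivially on $V'$ and outside three blocks. On these three blocks, its components are the quotients $k_ik_j^{-1}$ taken around the cycle.

**Case 1.** *$d=1$, and some element of $K$ has unequal components.*

Scale so that $M=\mathbb Z$. A commutator changes exactly two signs. Multiplying two of its $T$-conjugates gives an element $g$ that changes the signs of coordinates $1,\dots,4$ and nothing else.

Let $\mathbf e_i$ be the unit vectors of $U^a$. The vector $x=\mathbf e_1-\mathbf e_2+\mathbf e_5-\mathbf e_6$ lies in $L$, and $gx-x=-2(\mathbf e_1-\mathbf e_2)\in2L$. Coordinate differences of lattice vectors are integers. Hence every $v$ in the class of $x$ has $v_1-v_3$ and $v_5-v_7$ odd, and the class is nonzero.

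By (1), a neighbor $v$ in this class satisfies $gv=\pm v$. This forces $v_1=v_3=0$ or $v_5=v_7=0$, a contradiction. So this case, which contains the symmetry group of $\mathbb B^m$, does not occur.

**Case 2.** *$d=1$, and every element of $K$ has equal components.*

Multiplying by elements of $T$ shows that each $g$ with even $\pi(g)$ acts on $\mathbb Q^a$ as $\pm\pi(g)$. These elements form a normal subgroup, whose only invariant line is spanned by the all-one vector. This line is therefore $G$-invariant, and every $g\in G$ acts as $\pm\pi(g)$.

Let $G_+$ be the subgroup with sign $+$. Since $G=\pm G_+$, the two groups have the same orbits on $L/2L$. We have $W=\Sigma_a\oplus Y$, where $Y$ is a possibly zero submodule on which $T$ acts trivially.

A permutation with $j$ cycles has a fixed space of dimension $j-1$ in $\Sigma_a$. Both $\mathrm{Alt}(a)$ and $\mathrm{Sym}(a)$ have $a+1$ orbits on subsets, so the average of $2^j$ over either coset of $\mathrm{Alt}(a)$ is $a+1$. Averaging in (2) first over the cosets of $T$ gives

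$$r(L)\ge\frac{a+1}{2}\cdot\frac1{|G_+|}\sum_{g\in G_+}2^{\dim Y^g}.$$

If $Y=0$, then $a=m+1$ and $r(L)\ge m/2+1$. Otherwise, Lemma 4 and (12) give $r(L)\ge(1+\varepsilon)(a+1)/2>m/2+1$.

**Case 3.** *$d=2$, and the components of each element of $K$ agree on $M/2M$.*

The same then holds for every $g$ with even $\pi(g)$, that is, on a subgroup of index at most 2. Consider the frequencies of the three nonzero classes of $M/2M$ among the components of a sparse vector. By (10), these are invariants of its class under this subgroup, up to their order. Hence $r(L)\ge\frac1{12}\binom{n+3}{3}>m$, a contradiction.

**Case 4.** *$d=2$, and some element of $K$ has two components that differ on $M/2M$.*

Since $\tau=1$, the order of $H\le GL_2(\mathbb Z)$ is divisible by 3. Thus $H$ lies in a dihedral group of order 12. Let $Q$ consist of the elements of $K$ that are trivial on $V'$ and whose components have order dividing 3. It is a normal abelian 3-subgroup of $G$.

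A commutator gives an element $k\in K$ that is trivial on $V'$ and outside three blocks, with $k_1$ nontrivial on $M/2M$. If $k_1$ induces a transposition of the three nonzero classes, multiply $k$ by a conjugate of it under the stabilizer of block 1 that induces a different transposition. We may thus assume that $k_1$ induces a 3-cycle and that $k$ is trivial outside six blocks. Then $k^2\in Q$ is nontrivial on block 1 and trivial on some other block.

Since $T$ is 2-transitive, the blocks are pairwise non-isomorphic, nontrivial, irreducible $Q$-modules. The projections onto them belong to the group ring $\mathbb Z[1/3]Q$. Applying these projections to the pairs $u,-u$ shows that the blocks lie in $W$. As 3 is odd, the projections also give a decomposition

$$L/2L=X_0\oplus X_1\oplus\dots\oplus X_a.$$

Here $G$ preserves $X_0$ and permutes $X_1,\dots,X_a$, each of which has dimension 2.

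The number of nonzero components of a class in $X_1,\dots,X_a$ is invariant under $G$. If $X_0=0$, this gives $r(L)\ge a+1=m/2+1$. If $X_0\ne0$, the vanishing of the component in $X_0$ is a further invariant. Then $r(L)\ge2(a+1)>m/2+1$ by (12).

This proves the lower bound. Its sharpness follows from Table 1. $\square$

## 8. Conclusions

The two-weight setting of [1] is compatible with the absence of the topological paradox on a point lattice exactly in dimensions 1, 2, 3, 4 and 6. In all sufficiently large dimensions, avoiding the paradox requires $\lceil m/2\rceil$ types of steps, and the permutohedral lattice is optimal.

Some restriction on the dimension is necessary in Theorem 4, as $E_6^*$ shows. We have not computed $m_0$. If only Euclidean step lengths are counted, Theorem 2 and Table 1 place the minimum for paradox-free lattices between $(1-o(1))\log m$ and $\lceil m/2\rceil$. Its exact order remains open.
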